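# $t$-MONOTONE EQUATIONS AND NIRENBERG'S PROBLEM IN INFINITE-DIMENSIONAL BANACH SPACES

Claude

*Autonomous unpublished manuscript*

Let $E$ be an infinite-dimensional real Banach space and let $t>0$. Call a map $T$ *$t$-monotone* if $\|x-y\|\le\|x-y+t(Tx-Ty)\|$ for all $x,y$ and for this one value of $t$. For $0<\varepsilon<1$ we construct a continuous $t$-monotone map $T\colon E\to E$ with bounded range such that $x+Tx=f$ has a solution when $\|f\|\ge1+\varepsilon$ and none when $\|f\|\le1-\varepsilon$. The case $t=1$ answers Nirenberg's problem on continuous expansive maps negatively in every such space, separable or not. For $0<t<2$ and a given $f$, the equation is unsolvable for a set of continuous $t$-monotone maps which is open and dense in the uniform topology. A related result shows that, in dimension at least two, the Mann process can fail even when a solution exists.

## 1. INTRODUCTION

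Let $E$ be a real Banach space. A map $F$ with domain and range in $E$ is *expansive* if $\|Fx-Fy\|\ge\|x-y\|$ for all $x,y$ in its domain. Given $t>0$, we call $T$ *$t$-monotone* if $I+tT$ is expansive, that is, if

$$\|x-y\|\le\|x-y+t(Tx-Ty)\|\qquad(x,y\in D(T)).\tag{1}$$

The right side is convex in $t$, so the condition becomes stronger as $t$ decreases. The maps which satisfy it for every $t>0$ are the *accretive* maps. Martin [12] proved that if $T\colon E\to E$ is continuous and accretive, then

$$x+Tx=f\tag{2}$$

is solvable for every $f\in E$. Chidume [4] obtained the following approximation theorem, in which $b$ is a certain nondecreasing function determined by the smoothness of $E$.

**Theorem C.** *Let $E^*$ be uniformly convex and let $K\subset E$ be nonempty, closed, convex and bounded. Let $T\colon K\to K$ be continuous and accretive, and let $f\in K$ be such that $S=f-T$ maps $K$ into itself. Suppose that*

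$$0<\lambda_n<1,\qquad \sum\lambda_n=\infty,\qquad\sum\lambda_nb(\lambda_n)<\infty.\tag{3}$$

*Then for each $x_0\in K$ the Mann process*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nSx_n\tag{4}$$

*converges strongly to a solution of (2).*

In [4] this theorem is stated for *monotone* maps. These are introduced as the maps satisfying (1) for *some* $t>0$, in explicit contrast with accretive maps. The proof, however, uses a second definition, equivalent to accretivity, and takes the existence of a solution from [12]. This leaves a question. *If $T$ is continuous and bounded, does (1) for a single small $t$ force equation (2) to have a solution?*

For $t<2$, condition (1) does give uniqueness of the solution and Lipschitz dependence on $f$ (Remark 1 below). In Hilbert space, (1) reads $\langle Tx-Ty,x-y\rangle\ge-\frac t2\|Tx-Ty\|^2$. This is the cohypomonotonicity studied in [5], where maximality is imposed as a hypothesis. Without boundedness there is a simple counterexample for $t<2$, namely $T=(U-I)/t$ with $U$ the right shift of $\ell_2$. The setting of Theorem C excludes such linear examples.

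For $t=1$ the question leads to a problem of Nirenberg [15]: must a continuous expansive self-map of a Hilbert space be onto if its range has an interior point? Chang and Li [3] obtained a positive result under a differentiability hypothesis. Morel and Steinlein [13] gave a counterexample in $\ell_1$. After a partial result of Szczepański [17], Ives and Preiss [10] gave one in separable Hilbert space.

Lipschitzian counterexamples arise as multiples of bi-Lipschitz maps of a space onto a half-space. Ives [9] showed that in Hilbert space such a map exists if and only if the ball and the sphere are bi-Lipschitz equivalent. The recent preprint [2] proves the ball–sphere equivalence, by way of half-spaces, for spaces containing a complemented copy of $c_0$ or of $\ell_p$, $p\ne2$. It also reports a construction proposed by Hamad for Hilbert space. All these constructions concern the classical sequence spaces. They do not reach, for instance, the space of Gowers and Maurey [7], in which every bounded linear expansive self-map is onto.

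In this paper we answer both questions in every real Banach space: each has a positive answer exactly when the space is finite-dimensional. In infinite dimensions we alter the map $x/\|x\|$ inside an arbitrarily small ball so that it becomes continuous and $t$-monotone, while its values stay close to the unit sphere. No separability, basis or complemented subspace is required. We then show that, for $t<2$, unsolvability is the typical behaviour, and that the convergence assertion of Theorem C fails for $t$-monotone maps already in the plane.

## 2. PRELIMINARIES

We write $B$ for the closed unit ball of $E$ and $|\cdot|$ for the norm of $\ell_2$. The span of the first $n$ unit vectors of $\ell_2$ is $\ell_2^n$, and $\Sigma_n$ is its unit sphere. We put $a^+=\max\{a,0\}$ and fix $\eta=1/96$.

REMARK 1. Let $T$ be $t$-monotone with $0<t<2$. Since $t(I+T)=(I+tT)-(1-t)I$, we have

$$\|(x+Tx)-(y+Ty)\|\ge\frac{1-|1-t|}{t}\,\|x-y\|.$$

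Thus (2) has at most one solution. If $T$ is also continuous and defined on all of $E$, then $I+T$ has closed range.

Besides Dvoretzky's theorem [6], we use two known results. They are needed only when $E$ is not separable.

**Theorem HJ** (Hagler and Johnson [8]; see also [14]). *If $E^*$ contains an isomorphic copy of $\ell_1$, then $E$ has a separable infinite-dimensional quotient.*

**Theorem ORS** (Odell, Rosenthal and Schlumprecht [16]). *An infinite-dimensional Banach space containing no isomorphic copy of $\ell_1$ has finite-dimensional subspaces $W_k$, with $\dim W_k\to\infty$, such that every bounded sequence $(g_k)$ with $g_k\in W_k$ is weakly null.*

**LEMMA 1.** *Let $E$ be infinite-dimensional. There are linear maps $Q_n\colon E\to\ell_2^n$ and continuous maps $s_n\colon\Sigma_n\to2B$, $n\ge1$, such that:*

(i) *$\|Q_n\|\le1$ for all $n$, and $|Q_nx|\to0$ for each $x\in E$;*

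(ii) *$|Q_ns_n(p)-p|\le\eta$ for $p\in\Sigma_n$;*

(iii) *$|Q_ms_n(p)|\le\eta$ for $p\in\Sigma_n$ and $m>n$.*

PROOF: We first find finite-dimensional subspaces $W_k\subset E^*$ with $\dim W_k\to\infty$ and

$$\nu_k(x):=\max\{|g(x)|:g\in W_k,\ \|g\|\le1\}\longrightarrow0\qquad(x\in E).\tag{5}$$

Suppose $E$ has a separable infinite-dimensional quotient $E/Y$. Choose $y_1,y_2,\dots\in E$ whose classes are dense in it, and let $W_k$ be a $k$-dimensional space of functionals vanishing on $Y\cup\{y_1,\dots,y_k\}$. Then $\nu_k(x)\le\operatorname{dist}(x,y_j+Y)$ for $j\le k$, which gives (5). If there is no such quotient, then $E^*$ contains no copy of $\ell_1$ by Theorem HJ. In that case Theorem ORS, applied to $E^*$, gives (5).

The functions $\nu_k$ are $1$-Lipschitz, so the convergence in (5) is uniform on compact sets. Suppose $s_1,\dots,s_{n-1}$ and indices $k_1<\dots<k_{n-1}$ have been chosen. Take $k_n>k_{n-1}$ so large that $\nu_{k_n}\le\eta$ on the compact ranges of $s_1,\dots,s_{n-1}$. By Dvoretzky's theorem we may also require that there be a linear map $V\colon\ell_2^n\to W_{k_n}$ with $\frac12|\xi|\le\|V\xi\|\le|\xi|$. Define $Q_n$ by

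$$\langle Q_nx,\xi\rangle=(V\xi)(x).$$

Then $|Q_nx|\le\nu_{k_n}(x)$, and this ensures (i) and (iii).

For every $\xi\in\ell_2^n$ we have $\sup_{x\in2B}\langle Q_nx,\xi\rangle=2\|V\xi\|\ge|\xi|$. By separation, the closure of the convex set $Q_n(2B)$ contains $\Sigma_n$. Hence there are finitely many points $z_i\in2B$ such that the open balls of radius $\eta$ about the $Q_nz_i$ cover $\Sigma_n$. If $(\alpha_i)$ is a partition of unity on $\Sigma_n$ subordinate to this cover, then $s_n(p)=\sum_i\alpha_i(p)z_i$ satisfies (ii). ∎

Fix such maps, and let $Z$ be the closed linear span of the ranges of all the $s_n$. It is a nonzero *separable* subspace of $E$.

The next lemma says that a small perturbation of any continuous map can be made to record, approximately, the value of a given $Z$-valued map. The idea of moving each point in a direction lying far beyond it goes back to Klee [11], and is akin to Toruńczyk's discrete approximation property [18]. For our purpose the separation must be a fixed proportion of the size of the perturbation.

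**LEMMA 2.** *Let $E$ be infinite-dimensional, let $X$ be a metric space, let $h\colon X\to E$ and $v\colon X\to Z$ be continuous, and let $r>0$. There is a continuous map $w\colon X\to Z$ with $\sup\|w\|\le16r$ such that*

$$\|v(x)-v(y)\|\ge r\quad\Longrightarrow\quad\|(h+w)(x)-(h+w)(y)\|\ge r.$$

PROOF: By scaling we may take $r=1/8$. Since $Z$ is separable, it has a locally finite partition of unity $(\phi_i)_{i\ge1}$ such that each set $\{\phi_i>0\}$ has diameter less than $r$. Put

$$p(x)=\big(\phi_i(v(x))^{1/2}\big)_{i\ge1}.$$

Then $p$ maps $X$ continuously into the unit sphere of $\ell_2$. Moreover $p(x)\perp p(y)$ whenever $\|v(x)-v(y)\|\ge r$.

Let $O_n$ be the interior of the set

$$\{x\in X: p(x)\in\Sigma_n\text{ and }|Q_mh(x)|\le\eta\text{ for all }m\ge n\}.$$

The sets $O_n$ increase. They cover $X$, by the local finiteness of $(\phi_i)$ and Lemma 1(i). Take a locally finite partition of unity $(\beta_n)$ subordinate to $(O_n)$, and put $N=\sum_n(n+1)\beta_n$. Then $N$ is continuous, $N\ge2$, and

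$$x\in O_n\quad\text{whenever}\quad n\ge N(x)-1.\tag{6}$$

Define

$$w(x)=\sum_n\big(1-|N(x)-n|\big)^+\,s_n(p(x)),$$

where terms with coefficient zero are omitted. By (6) the terms are well defined and continuous, and the sum is locally finite. The coefficients add up to $1$, so $\|w(x)\|\le2=16r$.

Now let $\|v(x)-v(y)\|\ge r$. Write $p=p(x)$, $p'=p(y)$ and $z=(h+w)(x)-(h+w)(y)$. By symmetry we may assume that $N(y)\le N(x)=n+a$, with $n$ an integer and $0\le a<1$. By (6), both $x$ and $y$ lie in $O_n$. Also

$$w(x)=(1-a)s_n(p)+a\,s_{n+1}(p),\qquad w(y)=\sum_{m\le n+1}c_ms_m(p'),$$

where $c_m\ge0$, $\sum c_m=1$ and $c_{n+1}\le a$. Lemma 1 and the definition of $O_n$ give

$$\big|Q_{n+1}z-(ap-c_{n+1}p')\big|\le4\eta,$$
$$\big|Q_nz-((1-a)p-c_np')\big|\le4\eta+4a.$$

In the second inequality, each of the two terms involving $s_{n+1}$ has been estimated by $2a$. Taking inner products with $p$, which is orthogonal to $p'$, we obtain

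$$\|z\|\ge\max\{a,\,1-5a\}-4\eta\ge\tfrac16-\tfrac1{24}=r.\qquad∎$$

The last lemma turns a lower Lipschitz bound into expansiveness. It holds in any dimension.

**LEMMA 3.** *Let $L\ge3$, and let $G\colon E\to E$ satisfy*

$$Gx=x\ \text{ if }\|x\|\ge1,\qquad G(B)\subset B,\qquad\|x-y\|\le L\|Gx-Gy\|\ \text{ for all }x,y.\tag{7}$$

*For $M\ge2(L-1)$ put $\varphi(s)=s+M-(L-1)(2-s)^+$. Then the map*

$$\Psi x=\varphi(\|Gx\|)\,\frac{Gx}{\|Gx\|}$$

*is expansive on $\{x:Gx\ne0\}$.*

PROOF: We begin with an elementary inequality. Suppose that $0<\kappa\le\alpha\le\beta$ and $\alpha\|x\|-\beta\|y\|\ge\kappa(\|x\|-\|y\|)$. Then

$$\|\alpha x-\beta y\|\ge\kappa\|x-y\|.\tag{8}$$

To see this, divide through so that $\kappa=1$. Put $D=\|\alpha x-\beta y\|$ and $e=\alpha\|x\|-\beta\|y\|$, so that $e\le D$. Then

$$(\beta-\alpha)\|x\|=\beta(\|x\|-\|y\|)-e\le(\beta-1)e\le(\beta-1)D.$$

Hence $\beta\|x-y\|\le D+(\beta-\alpha)\|x\|\le\beta D$, which is (8).

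The quotient $\varphi(s)/s$ is nonincreasing. Both this quotient and the slope of $\varphi$ are at least $1$ on $(0,\infty)$ and at least $L$ on $(0,2]$. For $\|x\|\ge\|y\|>0$, apply (8) with $\alpha=\varphi(\|x\|)/\|x\|$ and $\beta=\varphi(\|y\|)/\|y\|$. It shows that the radial map $x\mapsto\varphi(\|x\|)x/\|x\|$ is expansive on $E\setminus\{0\}$, and multiplies distances by at least $L$ on $2B\setminus\{0\}$.

By (7), therefore, $\|\Psi x-\Psi y\|\ge\|x-y\|$ if both points have norm at least $1$, and also if both have norm at most $2$. In the remaining case we may assume that $\|x\|<1$ and $\|y\|>2$. Then

$$\|\Psi y\|-\|\Psi x\|\ge\|y\|+M-\varphi(1)=\|y\|+L-2\ge\|y\|+1\ge\|x-y\|.\qquad∎$$

## 3. MAIN RESULTS

**THEOREM 1.** *Let $E$ be an infinite-dimensional real Banach space and let $0<\varepsilon<1$. There is a continuous expansive map $\Phi\colon E\to E$ such that $\Phi x=x+x/\|x\|$ for $\|x\|\ge\varepsilon$, and*

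$$1-\varepsilon\le\|\Phi x\|-\|x\|\le\|\Phi x-x\|\le1+\varepsilon\qquad(x\in E).\tag{9}$$

*In particular, the range of $\Phi$ contains every vector of norm at least $1+\varepsilon$ and no vector of norm less than $1-\varepsilon$.*

PROOF: We shall construct a continuous map which satisfies (7) and omits $0$. We first push $E$ off the origin, and then add corrections on a geometric sequence of scales, as in Assouad's embedding method [1]. Each correction records the total displacement made before it. All displacements lie in $Z$, which is why $E$ need not be separable.

*Step 1: omitting the origin.* Let $X$ be $E$ together with one isolated point $*$. Let $h=I$ and $v=0$ on $E$, let $h(*)=0$, and let $v(*)$ be a unit vector of $Z$. Lemma 2, with $r=1$, gives a continuous $Z$-valued map $w$ such that

$$\|x+w(x)-w(*)\|\ge1,\qquad\|w(x)-w(*)\|\le32\qquad(x\in E).$$

Choose a continuous $\chi_0\colon E\to[0,1]$ equal to $1$ for $\|x\|\le33$ and to $0$ for $\|x\|\ge34$. Put

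$$G_0x=x+\chi_0(x)\big(w(x)-w(*)\big).$$

Then $\|G_0x\|\ge1$ for all $x$. For $\|x\|\le33$ this was shown above, and for $\|x\|>33$ it holds because $\|G_0x-x\|\le32$.

*Step 2: the corrections.* Put $r_k=100^{-k}$ for $k\ge0$, and let $R_0=66$ and $R_k=R_{k-1}+50r_k$. Thus $R_k<67$. We construct continuous maps $G_k=I+u_k$, with $u_k(E)\subset Z$, such that

$$G_kx=x\ \text{ if }\|x\|\ge R_k,\qquad\|G_kx\|\le\max\{\|x\|,R_k\}\ \text{ for all }x.\tag{10}$$

The map $G_0$ has these properties. Given $G_{k-1}$, apply Lemma 2 with $X=E$, $h=G_{k-1}$, $v=u_{k-1}$ and $r=r_k$, and call the resulting map $w_k$. Choose a continuous $\chi_k\colon E\to[0,1]$ equal to $1$ for $\|x\|\le R_{k-1}+33r_k$ and to $0$ for $\|x\|\ge R_{k-1}+34r_k$. Put

$$G_k=G_{k-1}+\chi_kw_k.$$

Since $\sup\|w_k\|\le16r_k$, property (10) is preserved.

CLAIM: For $k\ge1$,

$$\|u_{k-1}(x)-u_{k-1}(y)\|\ge r_k\quad\Longrightarrow\quad\|G_kx-G_ky\|\ge r_k.\tag{11}$$

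Indeed, $u_{k-1}$ is nonzero at one of the two points, say $x$, and so $\|x\|<R_{k-1}$. If $\|y\|\le R_{k-1}+33r_k$, then $\chi_k(x)=\chi_k(y)=1$, and (11) follows from the choice of $w_k$. Otherwise $G_{k-1}y=y$, and

$$\|G_ky\|-\|G_kx\|\ge(R_{k-1}+33r_k-16r_k)-(R_{k-1}+16r_k)=r_k.$$

This proves the claim.

*Step 3: the limit.* The maps $G_k$ converge uniformly to a continuous map $G_\infty=I+u$, and

$$\|G_\infty x-G_kx\|=\|u(x)-u_k(x)\|\le\sum_{j>k}16r_j<r_k/6.\tag{12}$$

Taking $k=0$ gives $\|G_\infty x\|\ge5/6$ and $\|u(x)\|\le33$. By (10), $G_\infty$ maps $67B$ into itself and fixes every $x$ with $\|x\|\ge67$.

Let $x,y\in E$ and put $d=\|u(x)-u(y)\|$, so that $d\le66$. Suppose $d>0$, and let $k\ge1$ be the least integer with $r_{k-1}\le d$. Then

$$d\le100r_{k-1}=10^4r_k,$$

by minimality if $k\ge2$, and because $d\le66$ if $k=1$. By (12),

$$\|u_{k-1}(x)-u_{k-1}(y)\|\ge d-r_{k-1}/3\ge r_k.$$

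Now (11) and (12) yield

$$\|G_\infty x-G_\infty y\|\ge r_k-r_k/3\ge d/15000.$$

Hence, whether or not $d=0$,

$$\|x-y\|\le\|G_\infty x-G_\infty y\|+d\le15001\,\|G_\infty x-G_\infty y\|.$$

So the continuous map $Gx=G_\infty(67x)/67$ omits $0$ and satisfies (7) with $L=15001$.

*Step 4: expansion.* Apply Lemma 3 with $M=2L/\varepsilon$. Since $G$ omits $0$, the map $\Psi$ is defined, continuous and expansive on all of $E$. For $\|x\|\ge2$ we have $\Psi x=x+Mx/\|x\|$. For $\|x\|\le2$ we have $M-2L+2\le\|\Psi x\|\le M+2$. In both cases,

$$M-2L\le\|\Psi x\|-\|x\|\le\|\Psi x-x\|\le M+4.$$

Thus $\Phi x=\Psi(Mx)/M$ is continuous and expansive, satisfies (9), and equals $x+x/\|x\|$ for $\|x\|\ge\varepsilon$. The assertion about the range follows from this formula and (9). ∎

We can now answer the question raised in the introduction.

**THEOREM 2.** *Let $E$ be an infinite-dimensional real Banach space, let $t>0$, and let $0<\varepsilon<1$. There is a continuous $t$-monotone map $T\colon E\to E$ such that:*

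(i) *$Tx=x/\|x\|$ for $\|x\|\ge\varepsilon$, and $1-\varepsilon\le\|Tx\|\le1+\varepsilon$ for all $x$;*

(ii) *equation (2) has a solution whenever $\|f\|\ge1+\varepsilon$;*

(iii) *equation (2) has no solution when $\|f\|\le1-\varepsilon$, although for such $f$ both $T$ and $f-T$ map $K=2B$ into itself.*

PROOF: Take $\Phi$ from Theorem 1 with $\delta=\varepsilon/(2+2t)$ in place of $\varepsilon$, and put

$$Tx=\Phi(x/t)-x/t.$$

The map $x\mapsto x+tTx=t\,\Phi(x/t)$ is expansive, so $T$ is $t$-monotone. By Theorem 1, $1-\delta\le\|Tx\|\le1+\delta$ for all $x$, and $Tx=x/\|x\|$ for $\|x\|\ge t\delta$. This proves (i).

If $\|f\|\ge1+\varepsilon$, then $x=f-f/\|f\|$ solves (2), which proves (ii).

If $\|x\|\ge t\delta$, then $\|x+Tx\|=\|x\|+1$. If $\|x\|<t\delta$, then $\|x+Tx\|\ge1-\delta-t\delta=1-\varepsilon/2$. So there is no solution when $\|f\|\le1-\varepsilon$. The rest of (iii) follows from (i). ∎

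**COROLLARY 1.** *Let $E$ be a real Banach space and let $t>0$. The following are equivalent:*

(a) *$E$ is finite-dimensional.*

(b) *$I+T$ is onto for every continuous $t$-monotone map $T\colon E\to E$ with bounded range.*

(c) *Equation (2) has a solution in $K$ whenever $K\subset E$ is closed, convex and bounded, $T\colon K\to K$ is continuous and $t$-monotone, $f\in K$, and $f-T$ maps $K$ into itself.*

(d) *Every continuous expansive map $E\to E$ whose range has an interior point is onto.*

PROOF: Assume (a). Brouwer's fixed point theorem, applied to $f-T$, gives (b) and (c). A continuous expansive self-map of $E$ has closed range, and the range is open by invariance of domain. This gives (d). If (a) fails, then (b) and (c) fail by Theorem 2, and (d) fails by Theorem 1. ∎

Let $\mathcal M_t$ denote the set of all continuous $t$-monotone maps $E\to E$, with the metric $\min\{1,\sup_x\|Tx-T'x\|\}$. Continuity and (1) pass to uniform limits, so $\mathcal M_t$ is complete. It contains every continuous accretive map on $E$.

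**THEOREM 3.** *Let $E$ be an infinite-dimensional real Banach space, let $0<t<2$, and let $f\in E$. The maps $T\in\mathcal M_t$ for which (2) has no solution form an open dense subset of $\mathcal M_t$.*

PROOF: If (2) has no solution, then by Remark 1 the point $f$ is at a positive distance from the range of $I+T$. This persists under small uniform perturbations of $T$, so the set is open.

For density, let $T\in\mathcal M_t$ and suppose that $q+Tq=f$. Put $F=I+tT$, and take $\Phi$ from Theorem 1 with $\varepsilon=1/2$. For $\delta>0$ define

$$F'x=Fq+\delta\,\Phi\Big(\frac{Fx-Fq}{\delta}\Big),\qquad T'=\frac{F'-I}{t}.$$

The map $F'$ is continuous and expansive, so $T'\in\mathcal M_t$. By (9), we have $\|T'x-Tx\|\le2\delta/t$ and

$$\|F'x-Fq\|\ge\|Fx-Fq\|+\delta/2>\|x-q\|\qquad(x\in E).\tag{13}$$

Suppose that $x+T'x=f$. Then $F'x=tf+(1-t)x$, while $Fq=tf+(1-t)q$. Hence $\|F'x-Fq\|=|1-t|\,\|x-q\|$, contrary to (13). Since $\delta$ was arbitrary, the set is dense. ∎

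**COROLLARY 2.** *Let $E$ be a separable infinite-dimensional real Banach space and let $0<t<2$. For all $T$ in a dense $G_\delta$ subset of $\mathcal M_t$, the set of $f$ for which (2) is solvable is closed and nowhere dense.*

PROOF: Apply Theorem 3 to each member of a countable dense subset of $E$, and use Baire's theorem and Remark 1. ∎

REMARK 2. The maps with bounded range form an open and closed subset of $\mathcal M_t$, so Theorem 3 and Corollary 2 also hold within that class. For $t=1$, Theorem 3 shows that the surjections are nowhere dense among the continuous expansive self-maps of any infinite-dimensional real Banach space.

We turn finally to the convergence assertion of Theorem C.

**THEOREM 4.** *Let $E$ be a real Banach space of dimension at least two, and let $0<t<2$. There are a two-dimensional compact convex set $K=-K$ in $E$ and a Lipschitzian $t$-monotone map $T\colon K\to K$ with the following properties. The equation $x+Tx=0$ has the unique solution $0$. A sequence (4), with $S=-T$, $x_0\in K$ and $0<\lambda_n<1$, converges to $0$ only if some $x_n$ equals $0$.*

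PROOF: Passing to a subspace, we may assume that $\dim E=2$. Identify $E$ linearly with $\mathbb C$ so that the disc $|z|\le2$ lies in $B$. Let $\vartheta$ equal $\pi$ on $[0,1]$, vanish on $[2,\infty)$, and be affine on $[1,2]$. The twist $Gz=e^{i\vartheta(|z|)}z$ and its inverse are Lipschitzian, so $G$ satisfies (7) for some $L\ge3$.

Apply Lemma 3 with $M=2(L-1)$. In this case $\Psi=G+(L-1)\,\rho\circ G$, where $\rho$ is the radial retraction onto $2B$. Thus $\Psi$ extends, with $\Psi0=0$, to a Lipschitzian expansive map of $E$, and $\Psi-I$ is bounded. Put $T=(\Psi-I)/t$, and let $K$ be a closed ball about $0$ containing $T(E)$. Then $T$ is $t$-monotone and $T0=0$. Uniqueness follows from Remark 1.

Near $0$ we have $\Psi x=-Lx$, so $Sx=\gamma x$ with $\gamma=(L+1)/t>1$. Whenever $x_n$ lies in this neighbourhood,

$$\|x_{n+1}\|=\big(1+\lambda_n(\gamma-1)\big)\|x_n\|\ge\|x_n\|.$$

A sequence of nonzero iterates therefore cannot tend to $0$. ∎

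REMARK 3. Let $E^*$ be uniformly convex and let $(\mu_n)$ be any sequence satisfying (3). If $x_n\ne0$, at most one value of $\lambda_n$ gives $x_{n+1}=0$. So for every $x_0\ne0$ in $K$ we can choose $\lambda_n\in\{\mu_n,\mu_n/2\}$ so that no iterate vanishes. These steps still satisfy (3), and by Theorem 4 the process does not converge to the solution.

REMARK 4. None of the above affects Theorem C for accretive maps. The results show that accretivity cannot be replaced there by (1) for one value of $t$, however small. The maps in Theorems 1 and 2 are only asserted to be continuous. We do not know whether they can be chosen Lipschitzian, or even uniformly continuous, in every infinite-dimensional Banach space.

## REFERENCES

[1] P. Assouad, 'Plongements lipschitziens dans $\mathbb R^n$', *Bull. Soc. Math. France* **111** (1983), 429–448.

[2] 'Bi-Lipschitz homeomorphisms between the unit ball and the unit sphere of classical sequence spaces', preprint (2026), arXiv:2612.36990.

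[3] K.C. Chang and S.J. Li, 'A remark on expanding maps', *Proc. Amer. Math. Soc.* **85** (1982), 583–586.

[4] C.E. Chidume, 'Iterative solution of nonlinear equations of the monotone type in Banach spaces', *Bull. Austral. Math. Soc.* **42** (1990), 21–31.

[5] P.L. Combettes and T. Pennanen, 'Proximal methods for cohypomonotone operators', *SIAM J. Control Optim.* **43** (2004), 731–742.

[6] A. Dvoretzky, 'Some results on convex bodies and Banach spaces', in *Proc. Internat. Sympos. Linear Spaces* (Jerusalem, 1961), 123–160.

[7] W.T. Gowers and B. Maurey, 'The unconditional basic sequence problem', *J. Amer. Math. Soc.* **6** (1993), 851–874.

[8] J. Hagler and W.B. Johnson, 'On Banach spaces whose dual balls are not weak* sequentially compact', *Israel J. Math.* **28** (1977), 325–330.

[9] D. Ives, 'A note on Lipschitz isomorphisms in Hilbert spaces', *Comment. Math. Univ. Carolin.* **51** (2010), 427–430.

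[10] D. Ives and D. Preiss, 'Solution to a problem of Nirenberg concerning expansive maps', *Proc. Amer. Math. Soc.* **149** (2021), 301–310.

[11] V.L. Klee, 'Some topological properties of convex sets', *Trans. Amer. Math. Soc.* **78** (1955), 30–45.

[12] R.H. Martin Jr., 'A global existence theorem for autonomous differential equations in a Banach space', *Proc. Amer. Math. Soc.* **26** (1970), 307–314.

[13] J.-M. Morel and H. Steinlein, 'On a problem of Nirenberg concerning expanding maps', *J. Funct. Anal.* **59** (1984), 145–150.

[14] J. Mujica, 'Separable quotients of Banach spaces', *Rev. Mat. Univ. Complut. Madrid* **10** (1997), 299–330.

[15] L. Nirenberg, *Topics in nonlinear functional analysis* (Courant Institute, New York, 1974).

[16] E. Odell, H.P. Rosenthal and Th. Schlumprecht, 'On weakly null FDD's in Banach spaces', *Israel J. Math.* **84** (1993), 333–351.

[17] J. Szczepański, 'On a problem of Nirenberg concerning expanding maps in Hilbert space', *Proc. Amer. Math. Soc.* **116** (1992), 1041–1044.

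[18] H. Toruńczyk, 'Characterizing Hilbert space topology', *Fund. Math.* **111** (1981), 247–262.
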